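\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Wasserstein Lower Bounds for\\[2pt] Equal-Weight Multilevel Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how well the difference between two discretized posteriors can be estimated with equally weighted particles.
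With $N$ independent pairs from an optimal transport coupling, the variance is at most $W_2^2/N$ for every
$1$-Lipschitz observable. We prove the converse for particles with an \emph{arbitrary joint law}, on every Polish space
and with an absolute constant. It holds whenever $N$ times the total variation distance is at most $1/2$, or $N$ is
small compared with $W_2^2/W_1^2$. As a consequence, when the solver cost grows faster than $W_2^2$ decays, optimal and
entropic transport give the best possible complexity among all equal-weight multilevel methods with exact marginals and
independent levels. This class includes Markov chain, antithetic and randomized quasi-Monte Carlo couplings. Weighted
methods can be cheaper by a power of the tolerance. For posteriors with bounded misfit on a $d$-dimensional cube and
a solver of error $h$ and cost $h^{-\zeta}$, we also allow bias, learned kernels and interaction between levels. The
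optimal cost of a mean square error $\delta^2$ is then $\delta^{-\kappa+o(1)}$, with
$\kappa=\max\{2d/(d+2),\,2(1+\zeta)/3,\,\zeta\}$. The middle term disappears if weights are allowed.

\medskip
\noindent\textbf{Keywords:} Multilevel Monte Carlo, Optimal Transport, Minimax Lower Bounds, Bayesian Inverse Problems.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a Bayesian posterior depends on the solution of a partial differential equation \cite{stuart}, it is available only
through a sequence of numerical approximations. Multilevel Monte Carlo (MLMC) \cite{giles,heinrich} exploits this sequence
by estimating the differences between consecutive approximations. There are two ways of passing from one approximation
to the next: one can reweight the particles, or one can move them and keep their weights equal.

This article determines the limits of the second approach. We show that the quadratic Wasserstein distance, which is
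routinely used to bound the variance of a multilevel correction from above, also bounds it from below, however the
particles are generated.

\subsection{Hierarchies of posteriors}

Let $(\X,\rho)$ be a complete separable metric space, and let $\pi_0,\pi_1,\dots$ be probability measures on $\X$ that
converge to a target $\pi$. Level $l$ has mesh size $h_l=2^{-l}$, and a particle at that level costs $h_l^{-\zeta}$, where
$\zeta>0$. In an inverse problem, $\pi_l$ is proportional to $e^{-\Phi_l}$ times the prior, with $\Phi_l$ the misfit
computed at level $l$. The aim is to estimate $\pi(\varphi)=\int\varphi\,d\pi$ for Lipschitz observables $\varphi$, starting from
\[
 \pi_L(\varphi)=\pi_0(\varphi)+\sum_{l=1}^L\{\pi_l(\varphi)-\pi_{l-1}(\varphi)\}.
\]

\subsection{Background on transport couplings}

If $(X,Y)$ is a coupling of $\mu$ and $\nu$ and $\varphi$ is $1$-Lipschitz, then
\begin{equation}\label{eq:upper}
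 \Var\{\varphi(Y)-\varphi(X)\}\le\E\rho(X,Y)^2 .
\end{equation}
The minimum of the right-hand side over couplings is $W_2^2(\mu,\nu)$. On $\RR^d$, the entropic coupling with parameter
$\varepsilon>0$ is the coupling $\xi$ that minimizes
\begin{equation}\label{eq:eot}
 \tfrac12\E_\xi\|X-Y\|_2^2+\varepsilon\,\mathrm{KL}(\xi\,\|\,\mu\otimes\nu).
\end{equation}
Beh, Del Moral and Jasra \cite{bdj} build a multilevel estimator from entropic couplings of consecutive posteriors.
Using \eqref{eq:upper}, they prove that its oracle version reaches a mean square error $\delta^2$ at cost
$O(\delta^{-2})$ for an elliptic problem. Their experiments lead them to propose transport at coarse levels and
reweighting at fine ones.

Inequality \eqref{eq:upper} leaves open whether transport is the right thing to optimize. In high dimension an observable
sees only one direction of each displacement, so another coupling could have a far smaller variance. Moreover, the $N$
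pairs need not be independent, and their errors could be made to cancel. Equal-weight corrections with dependent
particles are common. They arise from coupled Markov chains \cite{dkst}, antithetic constructions \cite{gs}, randomized
quasi-Monte Carlo \cite{gw} and ensemble transforms \cite{gcr}.

\subsection{Related work, contributions and paper structure}

The classical lower bounds for randomized integration \cite{bakhvalov,novak}, and their multilevel and
infinite-dimensional versions \cite{cdmr,heinrich}, hold for algorithms with arbitrary weights. They therefore cannot
separate transport from reweighting, as used in multilevel sequential Monte Carlo \cite{mlsmc}. Such comparisons have
been made for particular samplers. For instance, \cite{madrigal} computes the leading variance of independent
Metropolis--Hastings and of importance sampling corrections, and shows that an exact transport can be suboptimal for a
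given observable.

For a single pair, our question is related to the recovery of Wasserstein distances from projections. Linear projections
lose a factor $\sqrt d$ \cite{pc}. Real Lipschitz observables define the observable Wasserstein distance of \cite{smmn},
which is a lower bound on $W_2$, and \cite{dltk} characterizes the observables for which such a bound is exact. These
works do not consider sums over dependent particles, where cancellation is the main difficulty.

We make three contributions.
\begin{enumerate}[label=(\roman*)]
\item We prove a converse of \eqref{eq:upper} for arbitrary systems of $N$ pairs (Theorem~\ref{thm:main}). The constant is
 absolute, and no regularity of the measures is needed.
\item We deduce that, when the finest levels dominate the cost, transport couplings have optimal complexity among
 equal-weight methods with exact marginals and independent levels (Theorem~\ref{thm:complexity}). This holds for each
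 individual hierarchy with the stated rates. Weights replace $W_2$ by $W_1$, and the gain can be polynomial.
\item In the bounded-misfit setting of \cite{bdj}, we find the exact complexity exponent over sequential equal-weight
 methods (Theorem~\ref{thm:exponent}). The lower bound covers the two algorithms of \cite{bdj}, with any training and
 any Metropolis--Hastings steps, when the sample sizes are powers of two. The upper bound uses a new interacting
 correction.
\end{enumerate}
The proof of (i) averages over a random observable, following Bakhvalov \cite{bakhvalov}. Its ingredients are inf- and
sup-convolutions \cite{ll} of Kantorovich potentials, the H\"older regularity of Schauder series with bounded
coefficients \cite{ciesielski}, and the identity between an average-case error and an $L^2$ discrepancy \cite{woz}. The use
of the integrality of a counting function is borrowed from discrepancy theory \cite{roth}.

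Section~\ref{sec:methods} defines the estimators. Section~\ref{sec:analysis} states the results and proves the main
inequality, and Section~\ref{sec:examples} gives two examples. The remaining proofs are in Appendix~\ref{app:proofs}.

\section{Multilevel Estimation with Equal Weights}\label{sec:methods}

\subsection{Notation}

All probability measures on $\X$ have finite second moments. We write $\Lip$ for the set of $1$-Lipschitz functions
$\X\to\RR$, $W_p$ for the Wasserstein distance of order $p$, and $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the levels, the sample sizes or the tolerance.
We use Kantorovich duality \cite[Theorem 5.10]{villani} in the forms
\begin{equation}\label{eq:dual}
 W_1(\mu,\nu)=\sup_{\varphi\in\Lip}\{\nu(\varphi)-\mu(\varphi)\},\qquad
 W_2^2(\mu,\nu)=\sup_{f,g}\{\nu(g)-\mu(f)\}.
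\end{equation}
The second supremum is over \emph{admissible} pairs, that is, bounded continuous $f$ and $g$ with
$g(y)-f(x)\le\rho(x,y)^2$ for all $x$ and $y$.

\subsection{Corrections and estimators}

An \emph{equal-weight correction of size $N$} is a random functional
\[
 D(\varphi)=\frac1N\sum_{i=1}^N\{\varphi(Y^i)-\varphi(X^i)\},
\]
where the $2N$ random points have any joint law that does not depend on $\varphi$. Repeated points are allowed. Its
\emph{mean laws} are $\bar\mu=N^{-1}\sum_i\Law(X^i)$ and $\bar\nu=N^{-1}\sum_i\Law(Y^i)$. Its error as an estimator of
$\nu-\mu$ is
\[
 e(D;\mu,\nu)=\sup_{\varphi\in\Lip}\Big(\E\big[\{D(\varphi)-\nu(\varphi)+\mu(\varphi)\}^2\big]\Big)^{1/2}.
\]
We call $D$ \emph{exact} for $(\mu,\nu)$ if $\bar\mu=\mu$ and $\bar\nu=\nu$. In that case $e^2$ is the worst-case variance.

An equal-weight multilevel estimator, and its cost, are
\[
 \widehat\pi_L(\varphi)=D_0(\varphi)+\sum_{l=1}^LD_l(\varphi),\qquad \Cost=\sum_{l=0}^LN_lh_l^{-\zeta}.
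\]
Here $D_0$ averages $\varphi$ over $N_0$ random points, $D_l$ is an equal-weight correction of size $N_l\ge1$, and $L$ and
the $N_l$ are deterministic. The estimator has \emph{accuracy $\delta$} if
$\E[\{\widehat\pi_L(\varphi)-\pi(\varphi)\}^2]\le\delta^2$ for every $\varphi\in\Lip$. We consider three designs.
\begin{itemize}
\item \emph{Independent levels.} The terms $D_0,\dots,D_L$ are independent, $D_0$ has mean law $\pi_0$, and $D_l$ is exact
 for $(\pi_{l-1},\pi_l)$. Within a level the dependence is arbitrary.
\item \emph{Lineages.} The vectors $(X_0^i,\dots,X_L^i)$ are i.i.d.\ with marginals $\pi_0,\dots,\pi_L$, the sizes satisfy
 $N_0\ge\dots\ge N_L$, $D_0$ uses the points $X_0^i$, $i\le N_0$, and $D_l$ uses the pairs $(X_{l-1}^i,X_l^i)$, $i\le N_l$.
 This includes the oracle estimator of \cite{bdj}, with any couplings.
\item \emph{Sequential.} The sizes are powers of two, and the points of $D_l$ are functions of a common random seed and of
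 the levels $0,\dots,l$ of the hierarchy. Neither exactness nor independence is required.
\end{itemize}
In the third design some restriction on the sizes is needed for the weights to be equal in any real sense. Opposite pairs
at two levels of sizes $N$ and $N+1$ would otherwise produce the weight $1/\{N(N+1)\}$.

The cost counts particles only, as in the oracle analysis of \cite{bdj}. Our lower bounds thus hold even if learning and
simulating the couplings is free. Our upper bounds assume that the required laws can be sampled.

\section{Mathematical Analysis}\label{sec:analysis}

Section~\ref{sec:one} treats a single correction. Section~\ref{sec:complexity} applies the result to the first two
designs on a general space, and Section~\ref{sec:misfit} applies it to the third design on a cube.

\subsection{The error of one correction}\label{sec:one}

In the following theorem, the total variation distance is between the targets and the Wasserstein distance is between
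the laws that the particles actually have. The correction may be biased.

\begin{theo}\label{thm:main}
Let $D$ be an equal-weight correction of size $N$ with mean laws $\bar\mu$ and $\bar\nu$. Then for all probability
measures $\mu$ and $\nu$ we have
\[
 e(D;\mu,\nu)\ \ge\ \big(1-N\|\mu-\nu\|_{\TV}\big)_+\,\frac{W_2(\bar\mu,\bar\nu)}{64\sqrt N}.
\]
In particular, taking $\mu=\nu$,
\begin{equation}\label{eq:second}
 \sup_{\varphi\in\Lip}\E[D(\varphi)^2]\ \ge\ 2^{-12}\,\frac{W_2^2(\bar\mu,\bar\nu)}N\qquad\text{for every }N .
\end{equation}
\end{theo}

The first factor must vanish at $N\|\mu-\nu\|_{\TV}=1$. Indeed, for $\mu=\delta_x$ and
$\nu=(1-1/N)\delta_x+\delta_y/N$, moving one particle from $x$ to $y$ gives an exact correction with no error.

The proof attaches an interval of the real line to each point of $\X$, and defines the observable as the average of a
random H\"older function over that interval. The first lemma constructs the intervals. We write $|I|$ for the length of $I$.

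\begin{lem}\label{lem:intervals}
Let $(f,g)$ be admissible. There are continuous functions $a,b$ with $g\le a\le b\le f$ such that, with
$I(z)=[a(z),b(z)]$, the smallest interval $J$ containing $I(z)$ and $I(z')$ satisfies
\begin{equation}\label{eq:hull}
 |J|^{1/2}\le|I(z)|^{1/2}+4\rho(z,z')\qquad\text{for all }z,z'\in\X .
\end{equation}
\end{lem}

\begin{proof}
Set
\[
 a(z)=\sup_y\{g(y)-4\rho(y,z)^2\},\qquad b(z)=\inf_x\{f(x)+4\rho(x,z)^2\},
\]
so that $g\le a$ and $b\le f$. Fix $x,y,z$ and write $u=\rho(x,z)$ and $v=\rho(y,z)$. By admissibility,
\[
 \Delta:=\{f(x)+4u^2\}-\{g(y)-4v^2\}\ge4(u^2+v^2)-(u+v)^2\ge(u+v)^2 .
\]
The infimum of $\Delta$ over $x$ and $y$ is $b(z)-a(z)$, so $a\le b$. With $t=\rho(z,z')$, both $I(z)$ and $I(z')$ lie in
$[g(y)-4(v+t)^2,\ f(x)+4(u+t)^2]$. The length of this interval is
\[
 \Delta+8(u+v)t+8t^2\le(\Delta^{1/2}+4t)^2 .
\]
Taking the infimum over $x$ and $y$ gives \eqref{eq:hull}. Since $a$ and $b$ are bounded, their continuity follows from
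\eqref{eq:hull} and the same inequality with $z$ and $z'$ exchanged.
\end{proof}

We next need a random function with the covariance of Brownian motion and a deterministic H\"older constant. For a dyadic
interval $Q=[k2^j,(k+1)2^j)$, with $j\in\mathbb Z$ and $k\ge0$, let $\psi_Q$ equal $|Q|^{-1/2}$ on the left half of $Q$,
$-|Q|^{-1/2}$ on the right half, and zero elsewhere. These Haar functions form an orthonormal basis of $L^2(0,\infty)$.
Given signs $\omega=(\omega_Q)$, define
\[
 B_\omega(s)=\sum_Q\omega_Q\int_0^s\psi_Q(r)\,dr,\qquad s\ge0 .
\]
Let $B_\omega[I]$ be the average of $B_\omega$ over a compact interval $I$, or its value there if $I$ is a point.

\begin{lem}\label{lem:holder}
The series converges absolutely, with $\sum_Q|\int_0^s\psi_Q|\le6\sqrt s$. For all signs and all compact intervals
$I\subseteq J\subset[0,\infty)$ we have
\[
 |B_\omega[J]-B_\omega[I]|\le8\big(|J|^{1/2}-|I|^{1/2}\big).
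\]
\end{lem}

\begin{proof}
The terms with $|Q|=2^j$ are signed tents on non-overlapping intervals. Their sum has slope at most $2^{-j/2}$ and
absolute value at most $2^{j/2}/2$. Let $t=|s-s'|>0$, choose $j_0$ with $2^{j_0}\le t<2^{j_0+1}$, and put
$x=(2^{j_0}/t)^{1/2}\in(2^{-1/2},1]$. Then
\[
 |B_\omega(s)-B_\omega(s')|\le\sum_{j\le j_0}2^{j/2}+\sum_{j>j_0}t\,2^{-j/2}
 =\frac{x+2^{-1/2}x^{-1}}{1-2^{-1/2}}\sqrt t\le(3+2\sqrt2)\sqrt t\le6\sqrt t .
\]
Each function $\int_0^s\psi_Q$ is nonnegative, so the same estimate with all signs positive and $s'=0$ gives the first claim.

Now enlarge $I$ to $J$, moving one endpoint at a time. When the interval has length $r>0$, the derivative of the average
with respect to $r$ is $r^{-1}$ times the difference between the value at the moving endpoint and the average. That
difference is at most $r^{-1}\int_0^r6\sqrt t\,dt=4\sqrt r$ in absolute value. Integrating $4r^{-1/2}$ from $|I|$ to $|J|$
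gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\tau:=N\|\mu-\nu\|_{\TV}<1$. Let $(f,g)$ be admissible. Adding the same constant to both functions, we
may assume that $g\ge0$. Let $I(z)=[a(z),b(z)]$ be given by Lemma~\ref{lem:intervals}.

\emph{The observable.} Set $\varphi_\omega(z)=B_\omega[I(z)]/64$. Let $J$ be as in \eqref{eq:hull}. By
Lemmas~\ref{lem:intervals} and~\ref{lem:holder}, each of $B_\omega[I(z)]$ and $B_\omega[I(z')]$ is within $32\rho(z,z')$ of
$B_\omega[J]$. Hence $\varphi_\omega\in\Lip$ for every choice of signs.

\emph{Averaging over the signs.} For $s\ge0$, let $R_z(s)$ be the probability that a uniform point of $I(z)$ exceeds $s$. Then
\begin{equation}\label{eq:ramp}
 \one\{s<a(z)\}\le R_z(s)\le\one\{s<b(z)\},\qquad
 64\,\varphi_\omega(z)=\sum_Q\omega_Q\langle R_z,\psi_Q\rangle_{L^2}.
\end{equation}
The sum of the absolute values in this series is at most $6\|f\|_\infty^{1/2}$, so it can be integrated term by term against
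a finite signed measure $m$. Take the signs independent and uniform, and write $R_m(s)=\int R_z(s)\,m(dz)$. Parseval's
identity gives
\begin{equation}\label{eq:parseval}
 \E_\omega[m(\varphi_\omega)^2]=64^{-2}\int_0^\infty R_m(s)^2\,ds .
\end{equation}

\emph{Integrality.} Fix a realization of the particles, and put
\[
 m=\sum_{i=1}^N(\delta_{Y^i}-\delta_{X^i})-N(\nu-\mu),\qquad
 n(s)=\sum_{i=1}^N\big(\one\{s<a(Y^i)\}-\one\{s<b(X^i)\}\big).
\]
Since $0\le R_z\le1$, the term $N(\nu-\mu)$ changes $R_m(s)$ by at most $\tau$. Thus \eqref{eq:ramp} gives
$R_m(s)\ge n(s)-\tau$. The number $n(s)$ is an integer. If $n(s)\ge1$, then $R_m(s)\ge(1-\tau)n(s)$ and $n(s)^2\ge n(s)$, so
\[
 R_m(s)^2\ge(1-\tau)^2\,n(s).
\]
If $n(s)\le0$ this inequality is trivial. Moreover,
\[
 \int_0^\infty n(s)\,ds=\sum_{i=1}^N\{a(Y^i)-b(X^i)\}\ge\sum_{i=1}^N\{g(Y^i)-f(X^i)\}.
\]

\emph{Conclusion.} Insert these bounds in \eqref{eq:parseval} and take the expectation over the particles. Since every
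$\varphi_\omega$ belongs to $\Lip$, Fubini's theorem gives
\[
 N^2e(D;\mu,\nu)^2\ge\E_\omega\E[m(\varphi_\omega)^2]\ge64^{-2}(1-\tau)^2N\{\bar\nu(g)-\bar\mu(f)\}.
\]
The supremum over admissible pairs and \eqref{eq:dual} complete the proof.
\end{proof}

It follows that, in two ranges of $N$, no exact correction improves on independent optimal pairs by more than an absolute
constant.

\begin{cor}\label{cor:minimax}
Let $\mu\ne\nu$, and let $v_N$ be the infimum of $e(D;\mu,\nu)^2$ over exact equal-weight corrections of size $N$. If
\[
 N\le\max\Big\{\frac1{2\|\mu-\nu\|_{\TV}},\ 2^{-14}\,\frac{W_2^2(\mu,\nu)}{W_1^2(\mu,\nu)}\Big\},
\]
then $2^{-14}\,W_2^2(\mu,\nu)/N\le v_N\le W_2^2(\mu,\nu)/N$.
\end{cor}

By the next lemma, entropic couplings attain the same order as soon as $\varepsilon\lesssim W_2^2/d$.

\begin{lem}\label{lem:eot}
Let $\xi_\varepsilon$ be the entropic coupling \eqref{eq:eot} of two probability measures $\mu$ and $\nu$ on $\RR^d$. Then
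\[
 \big(\E_{\xi_\varepsilon}\|X-Y\|_2^2\big)^{1/2}\le W_2(\mu,\nu)+2\sqrt{d\varepsilon}.
\]
\end{lem}

This removes the logarithm from the condition on $\varepsilon_l$ in \cite{bdj}. Bounds on the additive excess cost under
assumptions on the marginals can be found in \cite{cpt,ms}.

\subsection{Complexity under exact marginals}\label{sec:complexity}

We assume that the rates of the hierarchy are known from both sides.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*),leftmargin=3.2em,series=assumptions]
\item\label{A1} There are $\alpha,\beta>0$ such that $W_1(\pi_k,\pi)\asymp h_k^\alpha$ and
 $W_2^2(\pi_k,\pi_l)\asymp h_k^\beta$ for all $0\le k<l$.
\end{enumerate}
The triangle inequality and $W_1\le W_2$ force $\beta\le2\alpha$. We recall the standard upper bound
\cite[Theorem 1]{cgst}, which \cite[Cor.~3.2]{bdj} extends to lineages. Suppose that the bias is $O(h_l^\alpha)$, that a
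single sample of the level-$l$ term has variance $O(h_l^\beta)$, and that $\beta\le2\alpha$. Then a mean square error
$\delta^2$ is reached at cost
\begin{equation}\label{eq:classical}
 O(\delta^{-2})\ \text{ if }\beta>\zeta,\qquad O(\delta^{-2}\log^2\delta)\ \text{ if }\beta=\zeta,\qquad
 O(\delta^{-2-(\zeta-\beta)/\alpha})\ \text{ if }\beta<\zeta .
\end{equation}
The following theorem shows that, without weights, the Wasserstein rate $\beta$ is the one that matters.

\begin{theo}\label{thm:complexity}
Assume \ref{A1}, and let $\delta$ be small enough.
\begin{enumerate}[label=(\roman*)]
\item Every estimator with independent levels and accuracy $\delta$ has $\Cost\gtrsim\delta^{-2-(\zeta-\beta)/\alpha}$.
\item Suppose that $\pi$ is not a point mass and that $\sup_{k,l}\|\pi_k-\pi_l\|_{\TV}<1$. Then every lineage estimator with
 accuracy $\delta$ has a cost at least of order $\delta^{-2}$, $\delta^{-2}|\log\delta|$ or
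 $\delta^{-2-(\zeta-\beta)/\alpha}$, according as $\beta>\zeta$, $\beta=\zeta$ or $\beta<\zeta$.
\item In both designs, the costs \eqref{eq:classical} are attained by $W_2$-optimal couplings and, on $\RR^d$, by entropic
 couplings with $\varepsilon_l\lesssim h_l^\beta/d$.
\item If the pairs may carry weights, the costs \eqref{eq:classical} are attained with $2\alpha$ in place of $\beta$.
\end{enumerate}
\end{theo}

For $\beta<\zeta$, parts (i) and (iii) match up to a constant. In this regime no Markov chain coupling, antithetic
construction or stratification within the levels improves on independent transport pairs. If also $\beta<2\alpha$, then
$2+(\zeta-\beta)/\alpha$ is strictly larger than the exponent $\max\{2,\zeta/\alpha\}$ of part (iv). The proof of (i) finds
the obstruction at the fine level where $h_l^\alpha\asymp\delta$, which gives a reason for reweighting there.

\subsection{Sequential methods for bounded misfits}\label{sec:misfit}

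Let $\X=[-1,1]^d$ with the Euclidean distance, and identify a measure with its density relative to the uniform law.
Fix $A\ge2$.
\begin{enumerate}[resume*=assumptions]
\item\label{A2} For all $l\ge0$, $A^{-1}\le\pi_l\le A$ and $\|\pi_l-\pi\|_\infty\le Ah_l$.
\end{enumerate}
This holds, for some $A$, when the prior is uniform and the misfits are uniformly bounded and converge uniformly at rate
$h_l$, as in \cite[Section 3.2]{bdj}. Let $C(\delta)$ be the least cost of a sequential estimator that has accuracy $\delta$
for every hierarchy satisfying \ref{A2}. The horizon and the sample sizes may depend on $\delta$, $d$, $A$ and $\zeta$.

\begin{theo}\label{thm:exponent}
For every $d\ge1$ and $\zeta>0$ we have
\[
 \lim_{\delta\to0}\frac{\log C(\delta)}{\log(1/\delta)}=\max\Big\{\frac{2d}{d+2},\ \frac{2(1+\zeta)}3,\ \zeta\Big\}.
\]
If the particles may carry arbitrary real weights, the limit is $\max\{2d/(d+2),\,\zeta\}$.
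\end{theo}

The first term is the cost of integrating against a known measure, and the third is the cost of one particle at the finest
level. The middle term comes from the level with $h_l\asymp\delta^{2/3}$. It is the strict maximum exactly when
$(2d-2)/(d+2)<\zeta<2$, and this range is nonempty in every dimension. Independent transport pairs give the exponent
$\max\{2,\zeta\}$. This is optimal for $\zeta\ge2$, and within $4/(d+2)$ of the optimum for $\zeta<2$.

The upper bound needs a correction that beats independent optimal pairs as soon as $N$ leaves the range of
Corollary~\ref{cor:minimax}.

\begin{lem}\label{lem:screen}
Let $\mu$ and $\nu$ be probability densities on $[-1,1]^d$ with values in $[A^{-1},A]$ and $\|\mu-\nu\|_\infty\le h$. Let $N$ be
the $d$th power of an integer. Then there is an exact equal-weight correction of size $N$ with
\[
 e(D;\mu,\nu)^2\lesssim\frac{h^2}N\min\{1,(Nh)^{-2/d}\},
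\]
where the constant depends only on $d$ and $A$.
\end{lem}

In this correction about $Nh$ particles jump and carry all of the net mass. The other particles make very small moves,
chosen to cancel the fluctuations created by the jumps.

\section{Examples}\label{sec:examples}

\subsection{Example 1: an unknown interface}

Consider a coefficient that jumps at an unknown point $t\in[0,1]$. The $L^q$ distance between $\one_{[0,s]}$ and
$\one_{[0,t]}$ is $\rho(s,t)=|s-t|^{1/q}$, and we take $1\le q\le2$. Let $\pi$ be uniform, and let $\pi_l$ have density
$1+h_l(t-\frac12)$.

For $k<l\le\infty$, with $\pi_\infty=\pi$, the total variation distance between $\pi_k$ and $\pi_l$ and the difference of
their means are both of order $h_k$. Since $|s-t|\le\rho(s,t)\le1$, this gives $\alpha=1$. The monotone coupling moves every
$t$ by $O(h_k)$, while Jensen's inequality gives $\E\rho(S,T)^2\ge|\E S-\E T|^{2/q}$ for every coupling. Hence $\beta=2/q$.

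Thus every $\beta\in[\alpha,2\alpha]$ occurs, with bounded misfits and a connected state space. For $q=2$ and $\zeta=2$, the
optimal equal-weight cost with independent levels is of order $\delta^{-3}$. Importance sampling has level variances
$O(h_l^2)$ and costs $O(\delta^{-2}\log^2\delta)$.

\subsection{Example 2: two modes at small noise}

Take the uniform prior on $[-1,1]$ and the misfits
\[
 \Phi_l(x)=\frac{\mathcal G_l(x)^2}{2\sigma^2},\qquad \mathcal G_l(x)=(1+h_lx/2)(x^2-\tfrac14).
\]
These satisfy the assumptions of \cite[Lemma 3.3]{bdj}, so $W_2^2(\pi_{l-1},\pi_l)=O(h_l^2)$ for each fixed $\sigma$. As
$\sigma\to0$, Laplace's method shows that $\pi_l$ converges to the law with masses $\frac12\mp h_l/8$ at $\pm\frac12$. The
limiting hierarchy has $\alpha=\beta=1$.

For a given $\delta$, the proof of Theorem~\ref{thm:complexity}(i) uses only finitely many Wasserstein distances. Hence, for
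each small $\delta$ and all sufficiently small $\sigma$, every equal-weight estimator with independent levels and accuracy
$\delta$ costs at least $c\,\delta^{-1-\zeta}$, with $c$ independent of $\delta$ and $\sigma$. For $1<\zeta<2$, the constant in
the bound $O(\delta^{-2})$ must therefore diverge as the noise vanishes, for every such estimator.

\section{Discussion}

For equal-weight corrections, the quadratic transport cost is the minimax variance over the range of sample sizes that
governs the fine levels. Three qualifications apply. The results are worst-case statements over Lipschitz observables, and
smooth observables can behave better, as antithetic methods show \cite{gs}. The constant $64$ is not optimized. The
correction of Lemma~\ref{lem:screen} uses exact cell probabilities, and we do not claim that it can be implemented at the
stated cost.

Theorem~\ref{thm:main} also applies to any signed sum of particles with integer coefficients that sum to zero. A mixed
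difference in multi-index Monte Carlo, for example, is a multiple of an equal-weight correction between the mixtures of
its positive and its negative terms. Its variance is bounded below in terms of the Wasserstein distance between these two
mixtures.

\appendix
\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is \eqref{eq:upper} for independent optimal pairs. If $N\|\mu-\nu\|_{\TV}\le1/2$, Theorem~\ref{thm:main} gives
$e\ge W_2/(128\sqrt N)$. For every $N$, \eqref{eq:second}, \eqref{eq:dual} and the triangle inequality in $L^2$ give
$e\ge W_2/(64\sqrt N)-W_1$. In the second range of $N$ this is at least $W_2/(128\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eot}]
The entropy term in \eqref{eq:eot} is the mutual information $\mathcal I(X;Y)$. Let $\mathcal H$ denote differential entropy,
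and let $Z$ be a standard Gaussian vector independent of everything else. For $X\sim\mu$, put
\[
 \mathcal J=\mathcal I(X;X+\sqrt\varepsilon Z)=\mathcal H(X+\sqrt\varepsilon Z)-\mathcal H(\sqrt\varepsilon Z)<\infty .
\]

\emph{Competitor.} Let $(X_0,Y_0)$ be $W_2$-optimal and $U=X_0+\sqrt\varepsilon Z$. Given $U$, draw $X'$ independently from the
conditional law of $X_0$. Then $X'\sim\mu$, and
\[
 \E\|X'-X_0\|_2^2=2\E\|X_0-\E[X_0\mid U]\|_2^2\le2d\varepsilon .
\]
By data processing, $\mathcal I(X';Y_0)\le\mathcal J$. The minimum in \eqref{eq:eot} is therefore at most
$\frac12(W_2+\sqrt{2d\varepsilon})^2+\varepsilon\mathcal J$.

\emph{Lower bound on the information.} Let $(X,Y)\sim\xi_\varepsilon$ and $x=\E\|X-Y\|_2^2/(d\varepsilon)$. We argue as in
Shannon's lower bound on the rate--distortion function. Since the isotropic Gaussian law maximizes entropy for a given
second moment,
\[
 \mathcal I(X;Y)\ge\mathcal I(X+\sqrt\varepsilon Z;Y)
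 \ge\mathcal H(X+\sqrt\varepsilon Z)-\mathcal H(X-Y+\sqrt\varepsilon Z)\ge\mathcal J-\frac d2\log(1+x).
\]

\emph{Conclusion.} With $w=W_2/\sqrt{d\varepsilon}$, the two steps give $x-\log(1+x)\le(w+\sqrt2)^2$. Since
$\log(1+x)\le\sqrt x$, we obtain $(\sqrt x-\frac12)^2\le(w+\sqrt2)^2+\frac14\le(w+\frac32)^2$. Hence $\sqrt x\le w+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
In both designs $\E\widehat\pi_L(\varphi)=\pi_L(\varphi)$. Accuracy $\delta$ therefore implies $W_1(\pi_L,\pi)\le\delta$, and
$\Var\,\widehat\pi_L(\varphi)\le\delta^2$ for all $\varphi\in\Lip$. Let $\ell\le L$ be the first level with
$W_1(\pi_\ell,\pi)\le\delta$. For small $\delta$ we have $\ell\ge1$, and $h_\ell^\alpha\asymp\delta$ by \ref{A1}.

(i) By independence, $\Var\,D_\ell(\varphi)\le\delta^2$ for all $\varphi\in\Lip$. Also
$|\E D_\ell(\varphi)|\le W_1(\pi_{\ell-1},\pi_\ell)\lesssim\delta$. Thus \eqref{eq:second} gives
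$N_\ell\gtrsim\delta^{-2}h_\ell^\beta$, and
\[
 \Cost\ge N_\ell h_\ell^{-\zeta}\gtrsim\delta^{-2-(\zeta-\beta)/\alpha}.
\]

(ii) Use the conventions $\varphi(X_{-1})=0$ and $1/N_{-1}=0$. Let $C_{kl}$ be the covariance of the $k$th and $l$th
increments of $\varphi$ along one lineage. For $k\le l$, the covariance of $D_k(\varphi)$ and $D_l(\varphi)$ is $C_{kl}/N_k$.
Writing $1/N_k$ as a telescoping sum gives
\[
 \Var\,\widehat\pi_L(\varphi)=\sum_{j=0}^L\Big(\frac1{N_j}-\frac1{N_{j-1}}\Big)\Var\{\varphi(X_L)-\varphi(X_{j-1})\}.
\]
Every term is nonnegative, and so at most $\delta^2$. For $j\ge1$, Theorem~\ref{thm:main} with $N=1$ and the assumption on the
total variation distances give
\[
 \sup_{\varphi\in\Lip}\Var\{\varphi(X_L)-\varphi(X_{j-1})\}\gtrsim W_2^2(\pi_{j-1},\pi_L)\gtrsim h_j^\beta .
\]
For $j=0$ and small $\delta$ the supremum is bounded below by a constant. Indeed, some bounded $\varphi\in\Lip$ has positive
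variance under $\pi$, and $W_1(\pi_L,\pi)\le\delta$. Hence $1/N_j-1/N_{j-1}\lesssim\delta^2h_j^{-\beta}$ for all $j$. Summing the
geometric series gives $N_l\gtrsim\delta^{-2}h_l^\beta$. Therefore
$\Cost\gtrsim\delta^{-2}\sum_{l\le\ell}h_l^{\beta-\zeta}$, which gives the three orders.

(iii) By \eqref{eq:upper}, \ref{A1} and Lemma~\ref{lem:eot}, the level variances are $O(h_l^\beta)$ and the bias is
$O(h_l^\alpha)$, uniformly over $\Lip$. Thus \eqref{eq:classical} applies.

(iv) Let $\xi$ be a $W_1$-optimal coupling of $\pi_{l-1}$ and $\pi_l$, and let $w>0$ be its cost. Draw $(X,Y)$ from the
probability measure $w^{-1}\rho(x,y)\xi(dx,dy)$. Then $w\{\varphi(Y)-\varphi(X)\}/\rho(X,Y)$ has mean
$\pi_l(\varphi)-\pi_{l-1}(\varphi)$, and its absolute value is at most $w\lesssim h_l^\alpha$. Thus \eqref{eq:classical} applies
with variance rate $2\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
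We use two elementary facts.

First, let a probability density on the cube be bounded above and below by positive constants, and let $k=j^d$. Then the
cube splits into $k$ boxes of equal mass and diameter $\lesssim k^{-1/d}$. To see this, cut it into $j$ slabs of equal mass
along the first coordinate, cut each slab in the same way along the second coordinate, and continue. Drawing one
independent point from the normalized restriction to each box gives a stratified sample. Its average has variance
$\lesssim k^{-1-2/d}$ for $\varphi\in\Lip$.

Second, let $Z$ and $Z'$ be independent, with densities at most $M$ supported in the same box. Then, for $t\in[0,1]$, the
variable $(1-t)Z+tZ'$ has a density at most $2^dM$ supported in that box. This follows by conditioning on the variable with
the smaller coefficient.

\emph{The case $Nh\le1$.} It suffices to show that $W_2(\mu,\nu)\lesssim h$. The probability densities
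$p_\pm=1\pm(\nu-\mu)/(2h)$ take values in $[\frac12,\frac32]$, and $\nu-\mu=h(p_+-p_-)$. Let $m=\lfloor(2^{d+1}Ah)^{-1}\rfloor$.
If $m=0$, then $h\gtrsim1$ and the claim is trivial. Otherwise draw $Z_\pm\sim p_\pm$ independently, and set
$P_i=Z_-+(i/m)(Z_+-Z_-)$.

The measure $h\sum_{i=1}^m\Law(P_{i-1},P_i)$ has first marginal at most $2^{d+1}hm\le\mu$. Its second marginal minus its first
is $\nu-\mu$. Leaving the rest of $\mu$ in place gives a coupling of $\mu$ and $\nu$ with cost at most $4dh/m\lesssim h^2$.

\emph{The case $Nh>1$.} Let $k$ be the smallest $d$th power of an integer with $k\ge Nh$, so that $k\le2^dNh$. Put
$m=\lfloor N/(2^{d+2}Ak)\rfloor$. If $m=0$, then $h\gtrsim1$, and independent stratified samples of size $N$ from $\mu$ and $\nu$
give the bound. Assume from now on that $m\ge1$, so that $m\asymp N/k$.

The probability densities $p_\pm=1\pm N(\nu-\mu)/(2k)$ take values in $[\frac12,\frac32]$, and $N(\nu-\mu)=k(p_+-p_-)$. Split the
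cube into $k$ \emph{positive} boxes of equal $p_+$-mass and, separately, into $k$ \emph{negative} boxes of equal $p_-$-mass.
For each of these $2k$ boxes $Q$, let $p_Q\le3k/2$ be the normalized restriction of the corresponding density. Draw
$Z_Q,Z_Q^1,\dots,Z_Q^m$ from $p_Q$, all independently, and set
\[
 U_Q^i=Z_Q+\frac{i-1}m(Z_Q^i-Z_Q),\qquad V_Q^i=Z_Q+\frac im(Z_Q^i-Z_Q),\qquad1\le i\le m .
\]
For a positive box, put $Z_Q$ and the $V_Q^i$ among the $Y$-points, and the $U_Q^i$ among the $X$-points. For a negative box,
do the opposite. Up to its sign, the contribution of $Q$ to $ND(\varphi)$ is
\[
 S_Q=\varphi(Z_Q)+\sum_{i=1}^m\{\varphi(V_Q^i)-\varphi(U_Q^i)\}.
\]

\emph{Variance.} Given $Z_Q$, the variables $V_Q^i$ and $U_Q^{i+1}$ have the same law, while $U_Q^1=Z_Q$ and $V_Q^m\sim p_Q$. Hence
\begin{equation}\label{eq:cancel}
 \E[S_Q\mid Z_Q]=p_Q(\varphi),
\end{equation}
which does not depend on $Z_Q$. Given $Z_Q$, the $m$ differences are independent, and for $\varphi\in\Lip$ each is at most
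$\mathrm{diam}(Q)/m$ in absolute value. Therefore $\Var\,S_Q\le\mathrm{diam}(Q)^2/m$. The boxes are independent, so
\[
 \Var\,D(\varphi)\lesssim\frac{k^{1-2/d}}{N^2m}\lesssim\frac{k^{2-2/d}}{N^3}\lesssim\frac{h^2}N(Nh)^{-2/d}.
\]

\emph{Exactness.} So far there are $k+2km$ points of each kind. Let $\lambda_X$ and $\lambda_Y$ be the sums of their laws.
Identity \eqref{eq:cancel} holds for every bounded measurable $\varphi$, so $\lambda_Y-\lambda_X=k(p_+-p_-)=N(\nu-\mu)$. Boxes of
the same sign do not overlap, so the second fact above gives
\[
 \lambda_X\le\tfrac32k\,(1+2^{d+1}m)\le2^{d+2}km\le N/A\le N\mu .
\]
Thus $N\mu-\lambda_X=N\nu-\lambda_Y$ is a nonnegative measure with integer mass $N-k-2km$. Add that many pairs with $X=Y$, drawn
from its normalization. They do not change $D(\varphi)$, and they make the correction exact and of size $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
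\emph{Upper bound.} By \ref{A2}, $W_1(\pi_L,\pi)\lesssim h_L$. Choose $h_L\asymp\delta$ so that the bias is at most $\delta/2$.
Generate the levels independently, using a stratified sample at level $0$ and Lemma~\ref{lem:screen} with $h=3Ah_l$ at level
$l\ge1$. Let $N_l$ be the smallest power of $2^d$ for which the variance bound is at most $\delta^2/\{2(L+1)\}$. This is a
sequential estimator with accuracy $\delta$. Up to logarithmic factors,
\[
 N_l\lesssim\begin{cases}\delta^{-2d/(d+2)}\,h_l^{(2d-2)/(d+2)},&h_l\ge\delta^{2/3},\\
 \delta^{-2}h_l^2,&h_l\le\delta^{2/3}.\end{cases}
\]
On each range, the resulting bound on $N_lh_l^{-\zeta}$ is a power of $h_l$. It is therefore largest when $h_l$ is of order $1$,
$\delta^{2/3}$ or $\delta$. The three values are $\delta^{-2d/(d+2)}$, $\delta^{-2(1+\zeta)/3}$ and $\delta^{-\zeta}$, and there are
$O(|\log\delta|)$ levels.

For the lower bounds, fix a sequential estimator that has accuracy $\delta$ for all hierarchies satisfying \ref{A2}.

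\emph{First term.} By Bakhvalov's theorem \cite{bakhvalov,novak}, a randomized algorithm that integrates against the uniform
law on the cube with $n$ function values has worst-case root mean square error at least $c_dn^{-1/2-1/d}$ over $\Lip$. Apply
this to the hierarchy in which every $\pi_l$ is uniform. Since $n\le2\,\Cost$, we obtain $\Cost\gtrsim\delta^{-2d/(d+2)}$.

\emph{Two hierarchies.} Let $\ell\ge1$ and $h=h_\ell$. Let $\mu$ be uniform and let $\nu$ have density $1+hx_1/2$, so that
\[
 \|\mu-\nu\|_{\TV}=h/8,\qquad\nu(x_1)-\mu(x_1)=h/6 .
\]
In the first hierarchy all levels equal $\mu$. In the second, $\pi_l=\mu$ for $l<\ell$ and $\pi_l=\nu$ for $l\ge\ell$. Both satisfy
\ref{A2}. Run the estimator on both with the same seed, and let $T(\varphi)$ be the second output minus the first. The levels
below $\ell$ cancel in $T$, and
\begin{equation}\label{eq:T}
 \E\big[\{T(\varphi)-\nu(\varphi)+\mu(\varphi)\}^2\big]\le4\delta^2\qquad\text{for all }\varphi\in\Lip .
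\end{equation}

\emph{Third term.} For $\ell=L+1$ we have $T=0$, and \eqref{eq:T} with $\varphi(x)=x_1$ gives $h_L\le24\delta$. Hence
$\Cost\gtrsim\delta^{-\zeta}$.

\emph{Middle term.} Choose $\ell$ with $\delta^{2/3}\le h_\ell<2\delta^{2/3}$. For small $\delta$ we have $h>24\delta$ and
$1\le\ell\le L$. Put
\[
 N=\max_{\ell\le l\le L}N_l,\qquad K=2(L-\ell+1)N,\qquad\theta=N/K .
\]
Repeat each pair of level $l\ge\ell$ exactly $N/N_l$ times, which is an integer, and reverse the pairs of the first run. This
exhibits $\theta T$ as an equal-weight correction of size $K$. Let $\bar\mu$ and $\bar\nu$ be its mean laws, and let
$\nu_\theta=(1-\theta)\mu+\theta\nu$. Then $K\|\mu-\nu_\theta\|_{\TV}=Nh/8$, and \eqref{eq:T} gives
\[
 e(\theta T;\mu,\nu_\theta)\le2\theta\delta,\qquad
 W_2(\bar\mu,\bar\nu)\ge\theta\,\E T(x_1)\ge\theta(h/6-2\delta)\ge\theta h/12 .
\]
If $N\le4/h$, Theorem~\ref{thm:main} yields $2\delta\ge h/(24\cdot64\sqrt K)$, and so $K\gtrsim h^2/\delta^2\ge\delta^{-2/3}$.
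Otherwise $N>4/h\gtrsim\delta^{-2/3}$. In both cases
\[
 \Cost\ge Nh^{-\zeta}\gtrsim\frac{\delta^{-2(1+\zeta)/3}}{L+1}.
\]
Finally, $\Cost\ge2^{L\zeta}$ gives $L+1\lesssim\log(2\,\Cost)$, so the denominator does not affect the exponent.

\emph{Weights.} The proofs of the first and third lower bounds do not use equal weights. For the upper bound, write
$\pi_l-\pi_{l-1}=h(p_+-p_-)$ with $h=3Ah_l$, as in the first case of Lemma~\ref{lem:screen}. Take stratified samples of size $N_l$
from $p_+$ and $p_-$, with weights $\pm h/N_l$. The variance is $\lesssim h_l^2N_l^{-1-2/d}$, so
$N_l\asymp(h_l/\delta)^{2d/(d+2)}$ suffices up to logarithmic factors. The cost per level is then largest when $h_l$ is of order
$1$ or $\delta$, which gives the exponent $\max\{2d/(d+2),\zeta\}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation:
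\emph{J. Complexity} 31, 2015.

\bibitem{bdj} J.~Beh, P.~Del Moral and A.~Jasra. Sequential entropic optimal transport for Bayesian inverse problems via
multilevel Monte Carlo. arXiv:2610.29546, 2026.

\bibitem{mlsmc} A.~Beskos, A.~Jasra, K.~Law, R.~Tempone and Y.~Zhou. Multilevel sequential Monte Carlo samplers.
\emph{Stochastic Process. Appl.} 127, 2017.

\bibitem{cpt} G.~Carlier, P.~Pegon and L.~Tamanini. Convergence rate of general entropic optimal transport costs.
arXiv:2206.03347, 2022.

\bibitem{ciesielski} Z.~Ciesielski. On the isomorphisms of the spaces $H_\alpha$ and $m$. \emph{Bull. Acad. Polon. Sci.} 8, 1960.

\bibitem{cgst} K.~A. Cliffe, M.~B. Giles, R.~Scheichl and A.~L. Teckentrup. Multilevel Monte Carlo methods and applications to
elliptic PDEs with random coefficients. \emph{Comput. Vis. Sci.} 14, 2011.

\bibitem{cdmr} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach and K.~Ritter. Infinite-dimensional quadrature and approximation
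of distributions. \emph{Found. Comput. Math.} 9, 2009.

\bibitem{dltk} R.~Diaz Martin, X.~Liu, M.~Thorpe and S.~Kolouri. Sandwich slice: optimal transport potentials are optimal
generalized slicers. arXiv:2609.05700, 2026.

\bibitem{dkst} T.~J. Dodwell, C.~Ketelsen, R.~Scheichl and A.~L. Teckentrup. A hierarchical multilevel Markov chain Monte Carlo
algorithm with applications to uncertainty quantification in subsurface flow. \emph{SIAM/ASA J. Uncertain. Quantif.} 3, 2015.

\bibitem{smmn} E.~L. dos Santos, L.~V. Mauri, W.~Mio and T.~Needham. The observable Wasserstein distance. arXiv:2605.09916, 2026.

\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.

\bibitem{gs} M.~B. Giles and L.~Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without L\'evy
area simulation. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem{gw} M.~B. Giles and B.~J. Waterhouse. Multilevel quasi-Monte Carlo path simulation. In \emph{Advanced Financial
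Modelling}, de Gruyter, 2009.

\bibitem{gcr} A.~Gregory, C.~J. Cotter and S.~Reich. Multilevel ensemble transform particle filtering. \emph{SIAM J. Sci.
Comput.} 38, 2016.

\bibitem{heinrich} S.~Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity} 14, 1998.

\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.

\bibitem{madrigal} J.~P. Madrigal-Cianci. Estimator-aware residual transport couplings for multilevel MCMC. arXiv:2612.40816, 2026.

\bibitem{ms} H.~Malamut and M.~Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality
and entropy. arXiv:2306.06940, 2023.

\bibitem{novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics
1349, Springer, 1988.

\bibitem{pc} F.-P. Paty and M.~Cuturi. Subspace robust Wasserstein distances. In \emph{Proc. ICML}, 2019.

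\bibitem{roth} K.~F. Roth. On irregularities of distribution. \emph{Mathematika} 1, 1954.

\bibitem{stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19, 2010.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{woz} H.~Wo\'zniakowski. Average case complexity of multivariate integration. \emph{Bull. Amer. Math. Soc.} 24, 1991.

\end{thebibliography}

\end{document}
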